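\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\QC}{{\sf Q-Checkpoint}\xspace}
\newcommand{\QES}{{\sf Q-EarlySettled-Advantage}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Disp}{\mathsf{Disp}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\lcb}{\mathsf{lcb}}
\newcommand{\Old}{\mathsf{Old}}
\newcommand{\Stat}{\mathsf{Stat}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
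\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\title{Regret-Optimal Model-Free Reinforcement Learning\\ without Burn-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, the minimax regret after $T$ samples is of order $\min\{\sqrt{H^2SAT},T\}$, up to logarithmic factors. Model-based algorithms attain this rate for every $T$, but they store up to $S^2AH$ numbers. Algorithms whose memory is nearly linear in $SAH$ have been known to attain it only after a burn-in of $SAH^{10}$ samples.

We remove this burn-in. We give a model-free algorithm that uses $O(SAH\log(2H))$ space and has regret $\widetilde O(\sqrt{H^2SAT})$ for every $T$, even when an adversary picks the initial states. For i.i.d.\ initial states and any fixed $\epsilon>0$, another setting of its parameter uses $O(SAH)$ space and has regret $\widetilde O(\sqrt{H^2SAT}+H^{2+\epsilon}SA)$; the best previous lower-order term at this space was $H^6SA$. The algorithm estimates the increments of its own value function between nested checkpoints. The analysis controls their variances through an entropy potential and a deterministic charging argument that is valid for every pattern of visits.
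\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Samples and memory are two resources that limit reinforcement learning (RL) in large environments. A learner that keeps an empirical transition model can re-use every past observation whenever its value estimates change. A learner that keeps little more than a table of Q-values has to use each observation on arrival, with whatever value estimates it has at that moment. It is natural to ask whether the second learner needs more samples than the first.

The question is most delicate in online episodic RL. There the learner cannot choose which state-action pair to sample, and its value estimates change fastest when data are scarcest.

\subsection{Optimal regret with little memory? A horizon barrier}

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, step-dependent transitions and rewards in $[0,1]$. The learner plays $K$ episodes, for a total of $T=KH$ samples. We write $\widetilde O(\cdot)$ to suppress logarithmic factors.

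\paragraph{Regret lower bound.}
In the worst case every algorithm suffers regret of order
\begin{equation}\label{eq:lower}
\min\big\{\sqrt{H^2SAT},\,T\big\}
\end{equation}
\citep{jin2018,domingues2021}. Nontrivial learning thus begins at $T\asymp SAH^2$. If an algorithm is guaranteed to match \eqref{eq:lower} only from some larger sample size on, that sample size is called its \emph{burn-in cost}.

\paragraph{Model-based RL.}
\citet{azar2017} matched \eqref{eq:lower} up to logarithmic factors for large $T$. \citet{zhang2024} proved that a version of {\sf MVP} does so for all $T$, with i.i.d.\ initial states. \citet{zamir2026} removed the logarithmic factors from the expected regret for large $T$. All of these algorithms store an empirical kernel, which has up to $S^2AH$ entries.

\paragraph{Model-free RL.}
Optimistic Q-learning \citep{jin2018} needs $O(SAH)$ space, and its regret bound misses \eqref{eq:lower} by a factor $\sqrt H$. \citet{zhang2020} closed this gap for $T\ge S^6A^4H^{28}$ by reference-advantage decomposition. The \QES algorithm of \citet{li2021}, which is our starting point, has regret
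\[
\widetilde O\big(\sqrt{H^2SAT}+H^6SA\big)
\]
in $O(SAH)$ space. Its burn-in cost is therefore $SAH^{10}$, and its authors left the dependence on $H$ as an open problem. \citet{zhang2025} improved the logarithmic factors and the switching cost, with the same burn-in cost. The momentum method of \citet{menard2021} has burn-in cost $SAH^6$, but it needs $S^2AH$ space. Table~\ref{tab:prior} collects these results.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
Algorithm & Regret & Optimal for & Space\\
\midrule
{\sf MVP} \citep{zhang2024}$^\dagger$ & $\sqrt{H^2SAT}$ & all $T$ & $S^2AH$\\
{\sf UCB-M-Q} \citep{menard2021} & $\sqrt{H^2SAT}+H^4SA$ & $T\ge SAH^6$ & $S^2AH$\\
\citet{zhang2020} & $\sqrt{H^2SAT}+H^8S^2A^{3/2}T^{1/4}$ & $T\ge S^6A^4H^{28}$ & $SAH$\\
\citet{li2021,zhang2025} & $\sqrt{H^2SAT}+H^6SA$ & $T\ge SAH^{10}$ & $SAH$\\
\midrule
{\bf This work}, Corollary~\ref{cor:adv}(i) & $\sqrt{H^2SAT}$ & all $T$ & $SAH\log(2H)$\\
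{\bf This work}, Corollary~\ref{cor:adv}(ii) & $H^{\epsilon}\sqrt{H^2SAT}$ & all $T$, up to $H^\epsilon$ & $SAH/\epsilon$\\
{\bf This work}, Corollary~\ref{cor:iid}$^\dagger$ & $\sqrt{H^2SAT}+H^{2+\epsilon}SA$ & $T\ge SAH^{2+2\epsilon}$ & $SAH/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Regret and space for episodic MDPs with step-dependent transitions. Logarithmic factors are omitted in the second and third columns, but not in the last. A dagger marks results stated for i.i.d.\ initial states.}
\label{tab:prior}
\end{table}

\subsection{A preview of our contributions}

To our knowledge, no algorithm with $\widetilde O(SAH)$ space has been shown to be regret-optimal in the range $SAH^2\ll T\ll SAH^{10}$. This leaves the following question.
\begin{quote}
\emph{Can an algorithm whose memory is about the size of a Q-table be regret-optimal at every sample size?}
\end{quote}
We show that it can.

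\begin{theorem}[informal]
There is a model-free algorithm with space complexity $O(SAH\log(2H))$ whose regret is $\widetilde O(\min\{\sqrt{H^2SAT},T\})$ with high probability, for every $T$ and for arbitrary initial states.
\end{theorem}

The factor $\log(2H)$ in space can be exchanged for an arbitrarily small power of $H$ in the regret. With i.i.d.\ initial states, that power multiplies only the lower-order term.

Our algorithm, \QC, writes the current value estimate as a telescoping sum of increments between nested checkpoints. It estimates the expectation of each increment from the transitions seen after that increment was fixed. Online, an increment can be as large as $H$ on a rare successor state, and the number of transitions available for estimating it is out of the learner's control. Three ingredients deal with this.
\begin{itemize}
\item The increments are nonnegative, and we need only lower confidence bounds on their means. Such bounds need not depend on the range of the increment (Lemma~\ref{lem:lcb}).
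\item An entropy potential shows that a weak, scale-adapted substitute for the variance of these increments sums to $\widetilde O(H)$ in expectation over an episode (Lemma~\ref{lem:budget}).
\item A deterministic charging argument converts this weak quantity into a bound on the true standard deviations, whatever the visit times are (Lemma~\ref{lem:charge}). This is the main technical step.
\end{itemize}

\subsection{Related works}

\paragraph{Variance reduction.}
Estimating the expectation of a fixed reference value once, and re-estimating only a small correction, goes back in RL to \citet{sidford2018} and \citet{wainwright2019}. It underlies the online algorithms of \citet{zhang2020} and \citet{li2021}, and that of \citet{ji2023} for discounted MDPs. Using many corrections, each with its own sample size, is the principle of multilevel Monte Carlo \citep{giles2008}.

\paragraph{Model-free RL with a generative model.}
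\citet{jin2024} widened the accuracy range in which model-free value iteration is optimal for discounted MDPs. They estimate successive differences and truncate each update. The work closest to ours in method is \citet{chen2026}, which covers the full accuracy range in $O(SA\log(2H))$ space, with $H$ the effective horizon. That paper telescopes monotone optimistic iterates over dyadic snapshots, and it uses their Bellman inequalities to bound the total variance of the differences. Both ideas appear here as well, and we claim no novelty for them. Their algorithm limits how fast each value may fall, and it draws a prescribed number of samples from every state-action pair at every scale. An online learner cannot prescribe its samples, and our algorithm does not limit how fast values fall. The three ingredients above take the place of these two devices.

\paragraph{Analytical tools.}
Summing variances along a trajectory is standard \citep{azar2017}, as is expressing the regret through Bellman surpluses \citep{simchowitz2019}. Lemma~\ref{lem:lcb} is a one-sided relative of the empirical Bernstein inequality \citep{maurer2009}, proved with the product martingales used by \citet{waudby2024}. Our substitute for the variance is a version of triangular discrimination \citep{topsoe2000}. The weights in the charging argument are modeled on the Hardy--Littlewood maximal function.

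\section{Problem formulation}

The setting is that of \citet{li2021}. We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$.

\paragraph{Finite-horizon MDPs.}
The state and action spaces $\cS$ and $\cA$ have sizes $S$ and $A$. Taking action $a$ in state $s$ at step $h\in[H]$ yields a deterministic reward $r_h(s,a)\in[0,1]$ and a next state drawn from an unknown distribution $P_{h,s,a}$. A policy $\pi=\{\pi_h\}_{h\in[H]}$ consists of maps $\pi_h:\cS\to\cA$.

\paragraph{Value functions.}
We treat distributions as row vectors. With $V^\pi_{H+1}=V^\star_{H+1}=0$, the value of $\pi$ and the optimal value are given by
\[
V_h^\pi(s)=r_h(s,\pi_h(s))+P_{h,s,\pi_h(s)}V^\pi_{h+1},
\qquad
V_h^\star(s)=\max_a\big\{r_h(s,a)+P_{h,s,a}V^\star_{h+1}\big\}.
\]

\paragraph{Online episodic RL and regret.}
The number $K$ of episodes is known, and $T=KH$. In episode $k$ the learner is given a state $s_1^k$, runs a policy $\pi^k$, and observes the trajectory $s_1^k,a_1^k,\dots,s_{H+1}^k$ and its rewards. Unless stated otherwise, $s_1^k$ may be chosen by an adversary who sees the past. We speak of \emph{i.i.d.\ initial states} when each $s_1^k$ is drawn from one fixed distribution, independently of the past. The regret is
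\[
\Reg(T)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le T .
\]

\paragraph{Notation.}
Space is measured in stored scalars. For a distribution $p$ and a function $f$ on $\cS$, let $\Var_p(f)=p(f^2)-(pf)^2$. The symbol $\lesssim$ hides universal constants. For a failure probability $\delta\in(0,1)$, we set
\[
\iota=6\log\frac{4SAT}{\delta}.
\]

\section{Algorithm and theoretical guarantees}

\subsection{Review: Q-learning with a single reference}

To update $Q_h(s,a)$, a learner needs an estimate of $P_{h,s,a}V_{h+1}$ for its \emph{current} $V_{h+1}$. Old samples were evaluated at old, larger value estimates, and the resulting bias compounds over the $H$ steps. The learning rate of \citet{jin2018} controls this bias by using, in effect, only the latest $1/H$ fraction of the samples. Reference-advantage decomposition writes $V_{h+1}=V^{\mathsf R}_{h+1}+(V_{h+1}-V^{\mathsf R}_{h+1})$ and uses all samples for the first part. This pays off once the reference $V^{\mathsf R}$ is accurate and has stopped moving. \citet[Theorem~2]{li2021} prove that \QES, which uses $O(SAH)$ space, satisfies
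\begin{equation}\label{eq:li}
\Reg(T)\lesssim\sqrt{H^2SAT\log^4\frac{SAT}{\delta}}+H^6SA\log^3\frac{SAT}{\delta}
\end{equation}
with probability at least $1-\delta$. The second term is the cost of learning the reference to accuracy $1$.

\subsection{The proposed algorithm: \QC}

We do not wait for any reference to become accurate. Instead we keep references of many ages at once.

\paragraph{Blocks and checkpoints.}
Fix an integer $q\ge2$, and define block lengths by
\[
\lambda_0=1,\qquad
\lambda_{j+1}=\begin{cases}2\lambda_j,&\text{if }\lambda_j<SA,\\ q\lambda_j,&\text{otherwise.}\end{cases}
\]
Let $L\ge1$ be the first index with $\lambda_L>K$. The \emph{epochs} are the nonempty sets $\{2^i,\dots,2^{i+1}-1\}\cap[K]$ for $i\ge0$. For $0\le j\le L$, cut each epoch, starting from its first episode, into consecutive intervals of length $\lambda_j$; the last one may be shorter. These are the \emph{level-$j$ blocks}, and $\cB_j$ denotes their collection. Level-$0$ blocks are single episodes, and level-$L$ blocks are the epochs. Each level-$(j+1)$ block is a union of at most $q$ level-$j$ blocks.

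The \emph{checkpoint} $\tau_j(k)$ is the first episode of the level-$j$ block containing $k$. We also set $\tau_{L+1}(k)=0$, so that
\[
k=\tau_0(k)\ge\tau_1(k)\ge\dots\ge\tau_L(k)>\tau_{L+1}(k)=0 .
\]

\paragraph{Telescoping the value estimate.}
Let $Q^k_h$ and $V_h^k$ be the estimates at the start of episode $k$, and let $V_h^0=V_h^1\equiv H-h+1$. Then
\begin{equation}\label{eq:telescope}
V_{h+1}^k=(H-h)-\sum_{j=0}^L\Big(V_{h+1}^{\tau_{j+1}(k)}-V_{h+1}^{\tau_j(k)}\Big).
\end{equation}
The estimates never increase, so every increment in this sum is nonnegative. The $j$-th increment is known when the current level-$j$ block begins, and it stays the same throughout that block. Every transition in the block therefore gives an unbiased sample of its expectation.

\paragraph{A confidence bound without a range term.}
For nonnegative numbers $X_1,\dots,X_m$, put $\widehat\mu=\frac1m\sum_iX_i$ and $\widehat\sigma^2=\frac1m\sum_iX_i^2-\widehat\mu^2$, and define
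\begin{equation}\label{eq:lcb}
\lcb\Big(m,\sum_iX_i,\sum_iX_i^2\Big)=\bigg[\Big(1-\frac{36\iota}{m}\Big)\widehat\mu-6\widehat\sigma\sqrt{\frac{\iota}{m}}\bigg]_+ .
\end{equation}
The usual correction $H\iota/m$ is replaced by one of order $\widehat\mu\iota/m$. This matters because the correction is paid anew in every block. The means of the increments have a small sum over the blocks of a level, whereas their ranges need not.

\paragraph{Storage.}
Checkpoints are never copied in full. For each level $j$, a dictionary $\Old_j$ holds the values that $V$ had at the start of the current block, for those pairs $(h,s)$ that have been visited since. A dictionary $\Stat_j$ holds the three arguments of \eqref{eq:lcb} for the triples $(h,s,a)$ visited in the block. Algorithm~\ref{alg:main} gives the whole procedure. Step $h$ of an episode precedes any change to $V_{h+1}$ in that episode, so line~\ref{line:lookup} returns $v_j=V_{h+1}^{\tau_j(k)}(s')$.

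\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Parameters:} $K$, $\delta$ and an integer $q\ge2$.\;
\textbf{Initialize} $Q_h(s,a),V_h(s)\leftarrow H-h+1$ for all $(h,s,a)$, and $V_{H+1}\leftarrow0$.\;
\For{episode $k=1$ \KwTo $K$}{
  Empty $\Old_j$ and $\Stat_j$ for every $j\in\{0,\dots,L\}$ with $\tau_j(k)=k$.\;
  \For{step $h=1$ \KwTo $H$}{
    In state $s=s_h^k$ take $a=\pi_h^k(s)\in\arg\max_{a'}Q_h(s,a')$; observe $r_h(s,a)$ and $s'=s_{h+1}^k$.\;
    For $0\le j\le L$: $v_j\leftarrow\Old_j[h+1,s']$ if this entry exists, and $v_j\leftarrow V_{h+1}(s')$ otherwise.\label{line:lookup}\;
    $v_{L+1}\leftarrow H-h$.\;
    For $0\le j\le L$: add $\big(1,\,v_{j+1}-v_j,\,(v_{j+1}-v_j)^2\big)$ to $\Stat_j[h,s,a]$ (zero if absent).\;
    $Q_h(s,a)\leftarrow\min\Big\{Q_h(s,a),\ r_h(s,a)+\big[H-h-\sum_{j=0}^L\lcb(\Stat_j[h,s,a])\big]_+\Big\}$.\label{line:update}\;
    For $0\le j\le L$: if $\Old_j[h,s]$ does not exist, $\Old_j[h,s]\leftarrow V_h(s)$.\;
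    $V_h(s)\leftarrow\max_{a'}Q_h(s,a')$.\;
  }
}
\caption{\QC}
\label{alg:main}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $\delta\in(0,1)$, and let $q\ge2$ be an integer. Algorithm~\ref{alg:main} uses
\[
O\Big(SAH\Big(1+\log_q\Big(1+\frac{K}{SA}\Big)\Big)\Big)\ \text{space}
\qquad\text{and}\qquad
O\big(SAH+T\log^2(2SAT)\big)\ \text{time}.
\]
There is a universal constant $C$ such that each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For arbitrary initial states, $\ \Reg(T)\le Cq\sqrt{H^2SAT\iota^7}$.
\item[(b)] For i.i.d.\ initial states, $\ \Reg(T)\le C\big(\sqrt{H^2SAT\iota}+q^2H^2SA\iota^7\big)$.
\end{itemize}
\end{theorem}

With $q=2$, part (a) already gives optimal regret for all $T$ in $\widetilde O(SAH)$ space. To make the space independent of $T$, we hand the range that \eqref{eq:li} already covers to \QES. This is the only place where \eqref{eq:li} is used.

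\begin{corollary}[arbitrary initial states]\label{cor:adv}
Run Algorithm~\ref{alg:main} if $T\le SAH^{10}$, and \QES otherwise.
\begin{itemize}
\item[(i)] With $q=2$, the space is $O(SAH\log(2H))$, and with probability at least $1-\delta$,
\[
\Reg(T)\lesssim\min\big\{\sqrt{H^2SAT\iota^7},\,T\big\}.
\]
\item[(ii)] With $q=\lfloor2H^\epsilon\rfloor$ and $\epsilon\in(0,1]$, the space is $O(SAH/\epsilon)$, and $\Reg(T)\lesssim H^\epsilon\sqrt{H^2SAT\iota^7}$ with probability at least $1-\delta$.
\end{itemize}
\end{corollary}

\begin{corollary}[i.i.d.\ initial states]\label{cor:iid}
Let $\epsilon\in(0,1/2]$, $n=\max\{1,K/(SA)\}$ and $q=\lfloor2n^{\epsilon/4}\rfloor$. Then Algorithm~\ref{alg:main} uses $O(SAH/\epsilon)$ space. For i.i.d.\ initial states, with probability at least $1-\delta$,
\[
\Reg(T)\lesssim\sqrt{H^2SAT\iota}+H^{2+\epsilon}SA\,\iota^{14}.
\]
\end{corollary}

The regret bounds of Theorem~\ref{thm:main} are proved in Section~\ref{sec:analysis}. The resource bounds and the corollaries are proved in Appendix~\ref{app:cor}. We note three consequences.
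\begin{itemize}
\item \emph{No burn-in.} Corollary~\ref{cor:adv}(i) matches \eqref{eq:lower} up to logarithmic factors for all $T$. Optimal nontrivial regret starts at $T\approx SAH^2$, a factor $H^8$ earlier than in \eqref{eq:li}.
\item \emph{Sample complexity.} For every $\varepsilon\in(0,H]$, the average regret $\Reg(T)/K$ is at most $\varepsilon$ with $\widetilde O(SAH^4/\varepsilon^2)$ samples. The bound \eqref{eq:li} gives this only for $\varepsilon\lesssim H^{-3}$.
\item \emph{Memory and computation.} The regret rate that \citet{zhang2024} obtained with a stored model is achieved in nearly the space of a Q-table, with polylogarithmic work per sample.
\end{itemize}

\section{Analysis}\label{sec:analysis}

This section proves the regret bounds of Theorem~\ref{thm:main} from seven lemmas, whose proofs are in the appendices.

\subsection{Preliminaries: blocks and concentration}

The definition of $\iota$ gives
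\begin{equation}\label{eq:iota}
L+1\le\iota,\qquad|\cB_L|\le\iota,\qquad\sum_{m=1}^K\frac1m\le\iota,\qquad\log(2K)\le\iota .
\end{equation}
Blocks of different levels are regarded as distinct even if they coincide as sets. For $I\in\cB_j$, let $b(I)=\min I$ and $b^-(I)=\tau_{j+1}(b(I))$. If $j<L$ and $b^-(I)\le t<b(I)$, then $I$ lies in the level-$(j+1)$ block that contains $t$. Hence
\begin{equation}\label{eq:overlap}
\big|\{I\in\cB_j:\ b^-(I)\le t<b(I)\}\big|\le q\qquad\text{for all $t$ and all $j<L$.}
\end{equation}
We use two concentration bounds, both proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_n\in[0,B]$ be adapted to a filtration $(\mathcal F_i)$, and let $\bar Z_i=\E[Z_i\mid\mathcal F_{i-1}]$. Each of the inequalities
\[
\sum_iZ_i\le2\sum_i\bar Z_i+B\iota,\qquad\qquad\sum_i\bar Z_i\le2\sum_iZ_i+2B\iota
\]
holds with probability at least $1-e^{-\iota}$.
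\end{lemma}

\begin{lemma}\label{lem:lcb}
Let $X_1,\dots,X_K\ge0$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2<\infty$. Let $\lcb_m$ be the quantity \eqref{eq:lcb} for $X_1,\dots,X_m$, and let $W_m=\sum_{i\le m}(X_i-\mu)^2$. With probability at least $1-(K+3\iota+2)e^{-\iota}$, for all $m\in[K]$,
\begin{equation}\label{eq:lcb-error}
0\le\mu-\lcb_m\le\frac{37\mu\iota}{m}+\sigma\sqrt{\frac{2\iota}{m}}+\frac{6\sqrt{\iota W_m}}{m}.
\end{equation}
\end{lemma}

\subsection{Additional notation}

We abbreviate a triple by $x=(h,s,a)$ and put $x_h^k=(h,s_h^k,a_h^k)$. Whenever $x$ and $h$ occur together, $h$ is the step of $x$.
\begin{itemize}
\item $\E_k$ is the expectation given everything up to and including $s_1^k$.
\item $\cK_x$ is the set of episodes in which $x$ is visited.
\item For a block $I$, we write
\[
D_{x,I}=V_{h+1}^{b^-(I)}-V_{h+1}^{b(I)},\qquad
\mu_{x,I}=P_xD_{x,I},\qquad
\sigma_{x,I}^2=\Var_{P_x}(D_{x,I}),\qquad
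m_{x,I}=|\cK_x\cap I| .
\]
The \emph{samples of $(x,I)$} are the values $D_{x,I}(s_{h+1}^k)$ for $k\in\cK_x\cap I$, in order of time. They are the numbers that Algorithm~\ref{alg:main} accumulates for $x$ during $I$.
\item The \emph{surplus} of $x$ in episode $k$ is $e^k(x)=Q_h^k(s,a)-r_h(s,a)-P_xV_{h+1}^k$.
\item $\cG_k$ is the event that $e^t(x)\ge0$ for all $t\in[k]$ and all $x$. It is determined before episode $k$ starts.
\end{itemize}
Finally, let $\gamma=H/K$. For $u,v\ge0$, a distribution $p$ and a function $F\ge0$ on $\cS$, define
\[
\psi(u,v)=\frac{(u-v)^2}{\gamma+\max\{u,v\}},\qquad\qquad
\Disp_p(F)=\E_{s'\sim p}\big[\psi\big(F(s'),pF\big)\big].
\]
We call $\Disp_p(F)$ the \emph{dispersion} of $F$. It resembles the variance divided by the mean when $F$ is concentrated, but it counts large outliers only linearly. Since $\psi(u,v)\le|u-v|$, we have $\Disp_p(F)\le H$ whenever $0\le F\le H$.

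\subsection{Key properties of the value estimates}\label{sec:key}

\paragraph{Monotonicity and optimism.}
By line~\ref{line:update}, $Q_h^k$ and $V_h^k$ are non-increasing in $k$ and take values in $[0,H-h+1]$. In particular $0\le D_{x,I}\le H$. On $\cG_k$, backward induction on $h$ gives $V_h^t\ge V_h^\star$ for all $t\le k$.

\begin{lemma}\label{lem:optimism}
Let $\cE$ be the event that \eqref{eq:lcb-error} holds for the samples of every pair $(x,I)$, with $\mu=\mu_{x,I}$ and $\sigma=\sigma_{x,I}$, for all $m\le m_{x,I}$. Then $\mathbb P(\cE)\ge1-\delta/2$ and $\cE\subseteq\cG_K$.
\end{lemma}

\paragraph{Total variance and total dispersion.}
Along the trajectory of $\pi^k$, the difference between an earlier estimate and the current one is a supermartingale up to the surpluses. This limits how much it can fluctuate.

\begin{lemma}\label{lem:budget}
For $1\le t\le k\le K$, on the event $\cG_k$,
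\begin{align}
\E_k\bigg[\sum_{h=1}^H\Var_{P_{x_h^k}}\big(V_{h+1}^t\big)\bigg]&\le H^2,\label{eq:total-var}\\
\E_k\bigg[\sum_{h=1}^H\Disp_{P_{x_h^k}}\big(V_{h+1}^t-V_{h+1}^k\big)\bigg]&\le2\iota\,\big(V_1^t(s_1^k)-V_1^{\pi^k}(s_1^k)\big).\label{eq:total-disp}
\end{align}
\end{lemma}

\paragraph{From dispersion to variance.}
For a single function, the variance can be far larger than the mean times the dispersion. This happens when the value of a rare state has dropped sharply. For a monotone sequence, however, such a drop stays visible at later visits until the mean has dropped by a comparable amount, and it adds to the dispersion at each of them. The next lemma makes this quantitative. It is deterministic, so it can be applied to visit times and functions that depend on each other in any way.

\begin{lemma}\label{lem:charge}
Let $p$ be a distribution on $\cS$, let $H\ge f^1\ge f^2\ge\dots\ge f^K\ge0$ be functions on $\cS$, and let $\cK\subseteq[K]$. Put
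\[
\cD=\sum_{k\in\cK}\sum_{\ell=0}^L\Disp_p\big(f^{\tau_\ell(k)}-f^k\big).
\]
Then for every $0\le j<L$,
\[
\sum_{I\in\cB_j}\sqrt{|\cK\cap I|\;\Var_p\big(f^{b^-(I)}-f^{b(I)}\big)}\le6q\iota\sqrt{H\cD}.
\]
\end{lemma}

Lemmas~\ref{lem:optimism}--\ref{lem:charge} are proved in Appendix~\ref{app:key}.

\subsection{Main steps of the proof}

We work on the intersection of $\cE$ with at most $\iota+5$ events supplied by Lemma~\ref{lem:chernoff}: one in Step~1, one in Step~2, at most $\iota+1$ in Step~3, and two in Step~4. With $N=4SAT/\delta\ge4$ we have $\iota\le3N$ and $e^{-\iota}=N^{-6}$. Thus $(\iota+5)e^{-\iota}\le5N^{-5}\le\delta/2$, and the intersection has probability at least $1-\delta$. On it, every $\cG_k$ holds. Define
\[
R=\sum_{k=1}^K\big(V_1^k-V_1^{\pi^k}\big)(s_1^k),\qquad
\Gamma=\sum_{k=1}^K\big(V_1^{\tau_L(k)}-V_1^{\pi^k}\big)(s_1^k),\qquad
\Sigma_j=\sum_x\sum_{I\in\cB_j}\sigma_{x,I}\sqrt{m_{x,I}} .
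\]

\paragraph{Step 1: regret decomposition.}
Optimism gives $\Reg(T)\le R$. Since $\pi^k$ is greedy for $Q^k$,
\[
\big(V_h^k-V_h^{\pi^k}\big)(s_h^k)=e^k(x_h^k)+P_{x_h^k}\big(V_{h+1}^k-V_{h+1}^{\pi^k}\big),
\]
and therefore
\begin{equation}\label{eq:value-diff}
\big(V_1^k-V_1^{\pi^k}\big)(s_1^k)=\E_k\bigg[\sum_{h=1}^He^k(x_h^k)\bigg].
\end{equation}
Apply Lemma~\ref{lem:chernoff} to the variables $\ind_{\cG_k}\sum_he^k(x_h^k)\in[0,H^2]$. It yields
\begin{equation}\label{eq:step1}
\Reg(T)\le R\le2\sum_{k,h}e^k(x_h^k)+2H^2\iota .
\end{equation}

\paragraph{Step 2: summing the surpluses block by block.}
Each surplus consists of the errors of the $L+1$ confidence bounds and the change in $P_xV_{h+1}$ since the previous visit. Summing these gives the following bound, proved in Appendix~\ref{app:surplus}.

\begin{lemma}\label{lem:surplus}
On $\cE$, outside an event of probability at most $e^{-\iota}$,
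\[
\sum_{k,h}e^k(x_h^k)\le87\sqrt\iota\,\sum_{j=0}^L\Sigma_j+82\,qH^2SA\,\iota^{7/2}.
\]
\end{lemma}

\paragraph{Step 3: controlling the top level and the lower levels separately.}
For an epoch $I\in\cB_L$, the function $V_{h+1}^{b^-(I)}=V_{h+1}^0$ is constant. Hence
\[
\sum_xm_{x,I}\,\sigma_{x,I}^2=\sum_{k\in I}\sum_{h=1}^H\Var_{P_{x_h^k}}\big(V_{h+1}^{b(I)}\big)\le2H^2|I|+H^3\iota .
\]
The inequality follows from \eqref{eq:total-var} and Lemma~\ref{lem:chernoff}, applied to the inner sums multiplied by $\ind_{\cG_k}$, which lie in $[0,H^3]$. The epoch starting at $2^i\le K$ has at most $2^i$ episodes, so $\sum_{I\in\cB_L}\sqrt{2|I|}\le5\sqrt K$. By Cauchy--Schwarz over the $SAH$ triples,
\begin{equation}\label{eq:top}
\Sigma_L\le\sum_{I\in\cB_L}\sqrt{SAH\big(2H^2|I|+H^3\iota\big)}\le5\sqrt{H^2SAT}+H^2SA\,\iota^{3/2}.
\end{equation}

For the lower levels, apply Lemma~\ref{lem:charge} to each $x$ with $p=P_x$, $f^k=V_{h+1}^k$ and $\cK=\cK_x$. Denote the corresponding $\cD$ by $\cD_x$. Then
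\[
\sum_x\cD_x=\sum_{k=1}^K\bigg\{\sum_{\ell=0}^L\sum_{h=1}^H\Disp_{P_{x_h^k}}\big(V_{h+1}^{\tau_\ell(k)}-V_{h+1}^k\big)\bigg\}.
\]
The term in braces lies in $[0,H^2\iota]$. On $\cG_k$ its conditional mean is at most $2\iota^2(V_1^{\tau_L(k)}-V_1^{\pi^k})(s_1^k)$, by \eqref{eq:total-disp} and $V_1^{\tau_\ell(k)}\le V_1^{\tau_L(k)}$. Multiplying it by $\ind_{\cG_k}$ and applying Lemma~\ref{lem:chernoff}, we get $\sum_x\cD_x\le\iota^2(4\Gamma+H^2)$. Consequently,
\begin{equation}\label{eq:lower-levels}
\sum_{j<L}\Sigma_j\le6q\iota^2\sum_x\sqrt{H\cD_x}\le6q\iota^3\sqrt{H^2SA\,(4\Gamma+H^2)}.
\end{equation}

\paragraph{Step 4: combining the bounds.}
From \eqref{eq:step1}, Lemma~\ref{lem:surplus}, \eqref{eq:top} and \eqref{eq:lower-levels},
\begin{equation}\label{eq:master}
R\lesssim\sqrt{H^2SAT\iota}+q\iota^{7/2}\sqrt{H^2SA\,\Gamma}+qH^2SA\,\iota^{7/2}.
\end{equation}
For part (a), note that $\Gamma\le T$. If $T\ge H^2SA$, then $H^2SA\le\sqrt{H^2SAT}$, and \eqref{eq:master} gives the claim. Otherwise $\Reg(T)\le T\le\sqrt{H^2SAT}$.

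For part (b) we use a better bound on $\Gamma$, proved in Appendix~\ref{app:iid}.

\begin{lemma}\label{lem:iid}
Suppose the initial states are i.i.d. On $\cE$, outside an event of probability at most $2e^{-\iota}$, we have $\Gamma\le9R+11H\iota$.
\end{lemma}

Substituting this into \eqref{eq:master} gives, for a universal constant $C'$,
\[
R\le C'\Big(\sqrt{H^2SAT\iota}+q\iota^{7/2}\sqrt{H^2SA\,R}+qH^2SA\,\iota^4\Big).
\]
By the AM--GM inequality, $C'q\iota^{7/2}\sqrt{H^2SA\,R}\le\frac12R+\frac12C'^2q^2H^2SA\iota^7$. Rearranging proves part (b).

\section{Discussion}

Storing a transition model is not necessary for minimax-optimal regret at any sample size. Space $O(SAH\log(2H))$ suffices, up to logarithmic factors in the regret. Some questions remain open.
\begin{itemize}
\item We do not obtain zero burn-in and space exactly $O(SAH)$ at the same time. At that space we lose a factor $H^\epsilon$. For adversarial initial states this factor multiplies the leading term.
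\item The factor $\iota^{7/2}$ in Theorem~\ref{thm:main}(a) is larger than the logarithmic factor in the leading term of \eqref{eq:li}. Part (b) reduces it to $\iota^{1/2}$, but only for i.i.d.\ initial states.
\item When the transitions do not depend on $h$, the minimax regret is smaller by a factor $\sqrt H$. Our algorithm does not share samples across steps, and our bounds do not capture this gain.
\end{itemize}

\appendix

\section{Concentration inequalities}\label{app:conc}

\subsection{Proof of Lemma~\ref{lem:chernoff}}

For $z\in[0,1]$, convexity gives $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\big(\sum_{i\le m}(Z_i-2\bar Z_i)/B\big)$ and $\exp\big(\sum_{i\le m}(\bar Z_i/2-Z_i)/B\big)$ are supermartingales in $m$ that start at $1$. Markov's inequality at $m=n$ gives the two claims. \qed

\subsection{Proof of Lemma~\ref{lem:lcb}}

If $\mu=0$, all $X_i$ vanish almost surely and there is nothing to prove. Assume $\mu>0$, and put $Y_i=X_i-\mu\ge-\mu$. Let $\widehat\mu$ and $\widehat\sigma$ refer to the first $m$ samples.

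\paragraph{Step 1: three events.}
Consider the grid $\{2^i\mu:1\le i\le\lceil3\iota\rceil\}$. For $\beta$ in the grid we have $Y_i/\beta\ge-1/2$, so $\prod_{i\le m}(1+Y_i/\beta)$ is a nonnegative martingale with mean $1$. By Ville's inequality, it stays below $e^\iota$ for all $m$ with probability at least $1-e^{-\iota}$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we then have
\begin{equation}\label{eq:ville}
\sum_{i\le m}Y_i\le\frac{W_m}{\beta}+\beta\iota\qquad\text{for all }m\in[K].
\end{equation}
By Markov's inequality, $\sum_{i\le K}X_i\le K\mu e^\iota$ with probability at least $1-e^{-\iota}$. In that case, for all $m$,
\begin{equation}\label{eq:markov}
\sqrt{W_m/\iota}\le\sum_{i\le K}|Y_i|\le2Ke^\iota\mu\le e^{2\iota}\mu\le2^{3\iota}\mu .
\end{equation}
Finally $-Y_i\le\mu$, so the one-sided Bernstein inequality gives, for each $m$ with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:bernstein}
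\mu-\widehat\mu\le\sigma\sqrt{2\iota/m}+\mu\iota/m .
\end{equation}
All of these hold together with probability at least $1-(K+3\iota+2)e^{-\iota}$, and we assume that they do. If $m\le36\iota$, then $\lcb_m=0$ and \eqref{eq:lcb-error} is immediate. Let $m>36\iota$ from now on.

\paragraph{Step 2: the left inequality.}
By \eqref{eq:markov}, there is a smallest grid point $\beta\ge\sqrt{W_m/\iota}$. It satisfies $\beta\le2\mu+2\sqrt{W_m/\iota}$. With $\Delta=\widehat\mu-\mu$, inequality \eqref{eq:ville} gives
\[
m\Delta\le3\sqrt{\iota W_m}+2\mu\iota .
\]
If $\Delta\le0$, then $\lcb_m\le\widehat\mu\le\mu$. Otherwise we use $W_m=m(\widehat\sigma^2+\Delta^2)$ and $\mu\le\widehat\mu$ to obtain
\[
\Delta\le3\sqrt{\iota/m}\,(\widehat\sigma+\Delta)+2\widehat\mu\iota/m .
\]
As $3\sqrt{\iota/m}\le1/2$, this implies $\Delta\le6\widehat\sigma\sqrt{\iota/m}+4\widehat\mu\iota/m$. Hence $\lcb_m\le\mu$.

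\paragraph{Step 3: the right inequality.}
By the definition \eqref{eq:lcb},
\[
\mu-\lcb_m\le\frac{36\iota}{m}\mu+\Big(1-\frac{36\iota}{m}\Big)(\mu-\widehat\mu)+6\widehat\sigma\sqrt{\frac\iota m}.
\]
Now apply \eqref{eq:bernstein} and $\widehat\sigma^2\le W_m/m$. \qed

\section{Proof of the key lemmas in Section~\ref{sec:key}}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:optimism}}

Fix $(x,I)$, and condition on the episodes before $b(I)$. They determine $D_{x,I}$. List the next states observed at the visits to $x$ during $I$, and extend the list to length $K$ by independent draws from $P_x$. Each entry has law $P_x$ given all that precedes it, so the list is i.i.d. Lemma~\ref{lem:lcb} therefore applies to the values of $D_{x,I}$ on the list. There are at most $SAH\cdot(L+1)K\le SAT\iota$ pairs $(x,I)$. With $N=4SAT/\delta\ge4$ and $\iota\le3N$,
\[
\mathbb P(\cE^{\mathrm c})\le SAT\iota\,(K+3\iota+2)\,N^{-6}\le\frac{\delta N}{4}\cdot3N\cdot10N\cdot N^{-6}\le\frac\delta2 .
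\]

Suppose that $\cE$ holds and that $x$ is visited in episode $k$. Let $\xi^k(x)\ge0$ be the sum of the $L+1$ errors $\mu_{x,I}-\lcb$ in line~\ref{line:update} at this visit, one for each block $I$ containing $k$. By \eqref{eq:telescope},
\[
H-h-\sum_{j=0}^L\lcb\big(\Stat_j[x]\big)=P_xV_{h+1}^k+\xi^k(x)\ge0 .
\]
The update thus reads
\begin{equation}\label{eq:update}
Q_h^{k+1}(s,a)=\min\big\{Q_h^k(s,a),\ r_h(s,a)+P_xV_{h+1}^k+\xi^k(x)\big\}.
\end{equation}
We show $e^k(x)\ge0$ by induction on $k$. Initially $e^1(x)=1-r_h(s,a)\ge0$. If $e^k(x)\ge0$, then whether or not $x$ is visited in episode $k$,
\[
Q_h^{k+1}(s,a)\ge r_h(s,a)+P_xV_{h+1}^k\ge r_h(s,a)+P_xV_{h+1}^{k+1}.
\]
Hence $\cE\subseteq\cG_K$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}

Write $s_h,a_h,x_h$ for $s_h^k,a_h^k,x_h^k$. The functions $V^t$ and $V^k$ are fixed under $\E_k$. On $\cG_k$,
\begin{equation}\label{eq:super}
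V_h^t(s_h)\ge Q_h^t(s_h,a_h)\ge r_h(s_h,a_h)+P_{x_h}V_{h+1}^t .
\end{equation}

\paragraph{Proof of \eqref{eq:total-var}.}
Let $U_h=H-V_h^t\in[0,H]$. By \eqref{eq:super}, $0\le U_h(s_h)\le P_{x_h}U_{h+1}$. Therefore
\[
\Var_{P_{x_h}}(V_{h+1}^t)=P_{x_h}(U_{h+1}^2)-(P_{x_h}U_{h+1})^2\le P_{x_h}(U_{h+1}^2)-U_h(s_h)^2 .
\]
Under $\E_k$, the sum of the right-hand sides over $h$ telescopes to at most $H^2$.

\paragraph{Proof of \eqref{eq:total-disp}.}
Let $F_h=V_h^t-V_h^k\in[0,H]$. Since $a_h$ is greedy for $Q^k$, we have $V_h^k(s_h)=r_h(s_h,a_h)+P_{x_h}V_{h+1}^k+e^k(x_h)$. Subtracting this from \eqref{eq:super} gives
\begin{equation}\label{eq:almost-super}
P_{x_h}F_{h+1}\le F_h(s_h)+e^k(x_h),\qquad\text{where }e^k(x_h)\ge0 .
\end{equation}
Consider the potential
\[
g(u)=\int_0^u\log\frac{H+\gamma}{v+\gamma}\,\mathrm dv,\qquad u\in[0,H].
\]
It satisfies $g(0)=0$, $0\le g'\le\log(1+K)\le\iota$ and $g''(u)=-1/(u+\gamma)$. By Taylor's theorem,
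\[
g(u)\le g(v)+g'(v)(u-v)-\tfrac12\psi(u,v)\qquad\text{for all }u,v\in[0,H].
\]
Take $u=F_{h+1}(s')$ and $v=P_{x_h}F_{h+1}$, and average over $s'\sim P_{x_h}$. The linear term vanishes, and we get
\begin{align*}
\tfrac12\Disp_{P_{x_h}}(F_{h+1})
&\le g(P_{x_h}F_{h+1})-P_{x_h}(g\circ F_{h+1})\\
&\le g(F_h(s_h))-P_{x_h}(g\circ F_{h+1})+\iota\,e^k(x_h).
\end{align*}
The second line uses \eqref{eq:almost-super} and $0\le g'\le\iota$. Sum over $h$ and take $\E_k$. The $g$-terms telescope to $g(F_1(s_1))\le\iota(V_1^t-V_1^k)(s_1)$. By \eqref{eq:value-diff}, the surpluses contribute $\iota(V_1^k-V_1^{\pi^k})(s_1)$. Adding the two proves \eqref{eq:total-disp}. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}

Fix $j<L$. Throughout, $I$ ranges over the level-$j$ blocks with $m_I=|\cK\cap I|\ge1$. Put
\[
D_I=f^{b^-(I)}-f^{b(I)},\qquad\mu_I=pD_I,\qquad F_\ell^k=f^{\tau_\ell(k)}-f^k .
\]
We construct weights $\theta_I>0$ such that
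\begin{equation}\label{eq:two-goals}
\sum_I\theta_I\le2q\iota^2H
\qquad\text{and}\qquad
\sum_I\frac{m_I\Var_p(D_I)}{\theta_I}\le16q\cD .
\end{equation}
The lemma then follows from Cauchy--Schwarz, because $\sqrt{32}\le6$.

\paragraph{Step 1: defining the weights.}
For any block $J$, let $w(J)=p(f^{\min J}-f^{\max J})$ be the drop of the mean across $J$. These numbers sum to at most $H$ over the blocks of any one level. For $j\le\ell\le L$, let $I_\ell$ be the level-$\ell$ block containing $I$, and set
\[
w_\ell(I)=w(I_\ell),\qquad n_\ell(I)=\big|\{k\in\cK\cap I_\ell:\ k\ge b(I)\}\big|\ge m_I .
\]
Set also $w_{L+1}(I)=H$. By monotonicity,
\begin{equation}\label{eq:mass}
pF_\ell^k\le w_\ell(I)\quad\text{for }k\in I_\ell,\qquad w_j(I)\le w_{j+1}(I),\qquad\mu_I\le w_{j+1}(I).
\end{equation}
Define
\begin{equation}\label{eq:theta}
\theta_I=\gamma+m_I\sum_{\ell=j}^L\frac{w_{\ell+1}(I)}{n_\ell(I)} .
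\end{equation}
Since $n_j(I)=m_I$, the term $\ell=j$ shows that
\begin{equation}\label{eq:theta-lower}
\theta_I\ge\gamma+w_{j+1}(I).
\end{equation}

\paragraph{Step 2: summing the weights.}
Fix $\ell\ge j$ and $J\in\cB_\ell$. Rank the elements of $\cK\cap J$ as $1,2,\dots$, from the latest to the earliest. If $I\subseteq J$, each element of $\cK\cap I$ has rank at most $n_\ell(I)$. The blocks $I$ are disjoint, so
\[
\sum_{I\subseteq J}\frac{m_I}{n_\ell(I)}\le\sum_{i=1}^K\frac1i\le\iota .
\]
The number $w_{\ell+1}(I)$ is the same for all $I\subseteq J$. For $\ell<L$, its sum over $J\in\cB_\ell$ is at most $qH$, since a level-$(\ell+1)$ block contains at most $q$ level-$\ell$ blocks. For $\ell=L$, the sum is at most $|\cB_L|H\le\iota H$. There are at most $K$ blocks $I$, and $\gamma K=H$. Hence
\[
\sum_I\theta_I\le H+Lq\iota H+\iota^2H\le2q\iota^2H ,
\]
which is the first half of \eqref{eq:two-goals}.

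For the second half, fix a state $s'$, and write
\[
d_I=D_I(s'),\qquad\psi_\ell^k=\psi\big(F_\ell^k(s'),pF_\ell^k\big),\qquad\Psi=\sum_{k\in\cK}\sum_{\ell=0}^L\psi_\ell^k .
\]
Call $I$ \emph{light} if $d_I\le2\theta_I$, and \emph{heavy} otherwise.

\paragraph{Step 3: light blocks are paid for by their own visits.}
Let $I$ be light, and put $y=|d_I-\mu_I|$. By \eqref{eq:mass} and \eqref{eq:theta-lower}, $\mu_I\le\theta_I$, so $y\le2\theta_I$. For each $k\in\cK\cap I$ we have $D_I=F_{j+1}^k-F_j^k$. Hence there is $\ell\in\{j,j+1\}$ for which $z=|F_\ell^k(s')-pF_\ell^k|$ is at least $y/2$. Again by \eqref{eq:mass} and \eqref{eq:theta-lower}, $\gamma+pF_\ell^k\le\theta_I$. The map $z\mapsto z^2/(\theta_I+z)$ is increasing, so
\[
\psi_\ell^k\ge\frac{z^2}{\theta_I+z}\ge\frac{y^2/4}{\theta_I+y/2}\ge\frac{y^2}{8\theta_I}.
\]
Summing over $k\in\cK\cap I$ and over the light blocks, which are disjoint, gives
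\begin{equation}\label{eq:light}
\sum_{I\text{ light}}\frac{m_I(d_I-\mu_I)^2}{\theta_I}\le8\Psi .
\end{equation}

\paragraph{Step 4: heavy blocks are paid for by later visits as well.}
Let $I$ be heavy. By \eqref{eq:theta-lower}, both $\gamma$ and $w_{j+1}(I)$ are less than $d_I/2$. Let $\ell(I)$ be the largest $\ell\in\{j+1,\dots,L\}$ with $w_\ell(I)\le d_I/2$. Then
\[
w_{\ell(I)+1}(I)\ge d_I/2 .
\]
This follows from maximality if $\ell(I)<L$, and from $d_I\le H=w_{L+1}(I)$ if $\ell(I)=L$. Keeping only the term $\ell(I)$ in \eqref{eq:theta}, we get $\theta_I\ge m_Id_I/(2n_{\ell(I)}(I))$. Since $0\le\mu_I\le d_I$, it follows that
\begin{equation}\label{eq:heavy-one}
\frac{m_I(d_I-\mu_I)^2}{\theta_I}\le2\,n_{\ell(I)}(I)\,d_I .
\end{equation}
Let $I$ charge the amount $d_I$ to each pair $(k,\ell(I))$ with $k\in\cK\cap I_{\ell(I)}$ and $k\ge b(I)$. The right-hand side of \eqref{eq:heavy-one} is twice the total that $I$ charges.

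Now consider a pair $(k,\ell)$ that is charged at least once, and put $u=F_\ell^k(s')$. Every block $I$ charging it satisfies
\[
\tau_\ell(k)\le b^-(I)\le b(I)\le k ,
\]
because $\ell\ge j+1$. We have $d_I=\sum_{t=b^-(I)}^{b(I)-1}(f^t-f^{t+1})(s')$, and all the summands are nonnegative. By \eqref{eq:overlap}, the pair receives in total at most
\[
q\sum_{t=\tau_\ell(k)}^{k-1}(f^t-f^{t+1})(s')=qu .
\]
Take any one block $I$ that charges the pair. Then $u\ge d_I$. Therefore $\gamma\le u/2$, and $pF_\ell^k\le w_\ell(I)\le u/2$ by \eqref{eq:mass}. It follows that
\[
\psi_\ell^k\ge\frac{(u/2)^2}{3u/2}=\frac u6 .
\]
So the pair receives at most $6q\psi_\ell^k$. Summing \eqref{eq:heavy-one} over the heavy blocks gives
\begin{equation}\label{eq:heavy}
\sum_{I\text{ heavy}}\frac{m_I(d_I-\mu_I)^2}{\theta_I}\le12q\Psi .
\end{equation}

\paragraph{Step 5: averaging over the state.}
Add \eqref{eq:light} and \eqref{eq:heavy}, and use $8+12q\le16q$. The weights $\theta_I$ do not depend on $s'$, and $\E_{s'\sim p}[\Psi]=\cD$. Averaging over $s'\sim p$ thus gives the second half of \eqref{eq:two-goals}. \qed

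\section{Proof of Lemma~\ref{lem:surplus}}\label{app:surplus}

Write $\Sigma=\sum_{j=0}^L\Sigma_j$. In this proof, sums over $I$ run over the blocks of all levels.

\paragraph{Step 1: reduction to the errors of the confidence bounds.}
Fix $x$, and let $k_1<k_2<\cdots$ be its visits. We have $e^{k_1}(x)\le H$. The entry $Q_h(s,a)$ does not change between visits. So on $\cE$, for $i\ge2$, the update \eqref{eq:update} gives
\[
e^{k_i}(x)\le P_x\big(V_{h+1}^{k_{i-1}}-V_{h+1}^{k_i}\big)+\xi^{k_{i-1}}(x).
\]
The first terms on the right telescope to at most $H$, and each $\xi^k(x)$ is nonnegative. Let $W_{x,I,m}$ be the quantity $W_m$ of Lemma~\ref{lem:lcb} for the samples of $(x,I)$. Grouping the errors by block and using \eqref{eq:lcb-error}, we obtain
\begin{equation}\label{eq:three-terms}
\sum_{k,h}e^k(x_h^k)\le2H^2SA+\sum_{x,I}\sum_{m=1}^{m_{x,I}}\bigg(\frac{37\mu_{x,I}\iota}{m}+\sigma_{x,I}\sqrt{\frac{2\iota}{m}}+\frac{6\sqrt{\iota W_{x,I,m}}}{m}\bigg).
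\end{equation}

\paragraph{Step 2: the first two terms.}
By \eqref{eq:overlap} and monotonicity, $\sum_{I\in\cB_j}\mu_{x,I}\le qH$ for $j<L$. For $j=L$ the sum is at most $\iota H$. Thus $\sum_I\mu_{x,I}\le2q\iota H$ for each $x$, and the first term in the parentheses contributes at most $74qH^2SA\iota^3$. Since $\sum_{m\le M}m^{-1/2}\le2\sqrt M$, the second contributes at most $3\sqrt\iota\,\Sigma$.

\paragraph{Step 3: the empirical variances.}
For real numbers $y_i$ and $\theta>0$,
\begin{equation}\label{eq:huber}
\Big(\sum_iy_i^2\Big)^{1/2}\le\theta+\sum_i\min\Big\{\frac{y_i^2}{\theta},\,|y_i|\Big\}.
\end{equation}
To see this, treat the terms with $|y_i|\le\theta$ by $\sqrt u\le\theta+u/\theta$, and bound the $\ell_2$ norm of the other terms by their $\ell_1$ norm.

Fix $(x,I)$. Let $\sigma=\sigma_{x,I}$, and let $Y_i\in[-H,H]$ be the $i$-th sample of $(x,I)$ minus $\mu_{x,I}$. Define
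\[
Z_{x,I,i}=\sum_{m=i}^K\frac1m\min\Big\{\frac{Y_i^2}{\sigma\sqrt m},\,|Y_i|\Big\}\in[0,H\iota].
\]
If $\sigma=0$, then $Y_i=0$ almost surely, and we set $Z_{x,I,i}=0$. Applying \eqref{eq:huber} with $\theta=\sigma\sqrt m$ yields
\begin{equation}\label{eq:emp-var}
\sum_{m=1}^{m_{x,I}}\frac{\sqrt{W_{x,I,m}}}{m}\le2\sigma\sqrt{m_{x,I}}+\sum_{i=1}^{m_{x,I}}Z_{x,I,i}.
\end{equation}
Just before the transition that produces $Y_i$, the quantities $x$, $i$ and $D_{x,I}$ are known. The conditional mean of $Z_{x,I,i}$ at that moment is at most
\[
\sigma\sum_{m\ge i}m^{-3/2}\le\frac{3\sigma}{\sqrt i}.
\]
These conditional means add up to at most $6\Sigma$ over all $(x,I,i)$. Each of the $T$ transitions produces $L+1$ of the variables $Z_{x,I,i}$, one per level, and their sum lies in $[0,H\iota^2]$. Apply Lemma~\ref{lem:chernoff} to these $T$ sums, in order of time. With probability at least $1-e^{-\iota}$,
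\[
\sum_{x,I,i}Z_{x,I,i}\le12\Sigma+H\iota^3 .
\]
By \eqref{eq:emp-var}, the third term in \eqref{eq:three-terms} then contributes at most $6\sqrt\iota\,(14\Sigma+H\iota^3)$. Adding the contributions proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:iid}}\label{app:iid}

Let $\nu$ be the initial distribution. Put $u_k=[V_1^k-V_1^\star]_+\in[0,H]$ and $\bar u_k=\nu u_k$. The functions $u_k$ and $u_{\tau_L(k)}$ are determined before $s_1^k$ is drawn. By Lemma~\ref{lem:chernoff}, with probability at least $1-2e^{-\iota}$,
\[
\sum_ku_{\tau_L(k)}(s_1^k)\le2\sum_k\bar u_{\tau_L(k)}+H\iota
\qquad\text{and}\qquad
\sum_k\bar u_k\le2\sum_ku_k(s_1^k)+2H\iota .
\]
The sequence $\bar u_k$ is non-increasing. For $i\ge1$, the epoch starting at $2^i$ therefore contributes at most
\[
2^i\,\bar u_{2^i}\le2\sum_{2^{i-1}\le k<2^i}\bar u_k
\]
to $\sum_k\bar u_{\tau_L(k)}$. The first epoch contributes at most $H$. Thus $\sum_k\bar u_{\tau_L(k)}\le H+2\sum_k\bar u_k$.

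On $\cE$ we have $u_k=V_1^k-V_1^\star$, so $\sum_ku_k(s_1^k)\le R$. Also $\Reg(T)\le R$. Combining these bounds,
\[
\Gamma=\Reg(T)+\sum_ku_{\tau_L(k)}(s_1^k)\le R+\big(8R+2H+9H\iota\big)\le9R+11H\iota .
\]
This proves the lemma. \qed

\section{Resource bounds and proof of the corollaries}\label{app:cor}

\subsection{Space and time in Theorem~\ref{thm:main}}

The tables $Q$ and $V$ take $O(SAH)$ space. A level-$j$ block contains at most $H\lambda_j$ transitions, so each of $\Old_j$ and $\Stat_j$ has at most $H\min\{\lambda_j,SA\}$ entries. The levels with $\lambda_j<SA$ have $\lambda_j=2^j$, and these lengths sum to less than $2SA$. The remaining lengths grow by a factor $q$, and all but the last lie in $[SA,K]$. There are thus at most $2+\log_q(1+K/(SA))$ such levels. This gives the space bound.

Store each dictionary as a balanced search tree, and store the values $Q_h(s,\cdot)$ in a heap for each $(h,s)$. Initialization takes $O(SAH)$ time. A step performs $O(L+1)$ operations on these structures, each in time $O(\log(2SAH))$. The cost of emptying a dictionary is charged to its insertions. Since $L\le1+\log_2K$, the time bound follows.

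\subsection{Proof of Corollary~\ref{cor:adv}}

If $T>SAH^{10}$, then $H^6SA\le\sqrt{H^2SAT}$. So \eqref{eq:li} gives $\Reg(T)\lesssim\sqrt{H^2SAT\iota^6}$ in $O(SAH)$ space.

If $T\le SAH^{10}$, then $K/(SA)\le H^9$, and Algorithm~\ref{alg:main} uses $O(SAH(1+\log_qH))$ space. For $q=2$ this is $O(SAH\log(2H))$. For $q=\lfloor2H^\epsilon\rfloor\ge\max\{2,H^\epsilon\}$ it is $O(SAH/\epsilon)$. The regret bounds follow from Theorem~\ref{thm:main}(a) and $\Reg(T)\le T$. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}

Since $q\ge\max\{2,n^{\epsilon/4}\}$, we have $\log_q(1+K/(SA))\le\log_q(2n)\le1+4/\epsilon$. This gives the space bound. Put $z=\max\{1,n/H\}$. As $\epsilon\le1/2$,
\[
q^2\iota^7\le4n^{\epsilon/2}\iota^7\le4H^{\epsilon/2}\iota^7z^{1/4}\le2H^\epsilon\iota^{14}+2\sqrt z .
\]
Moreover $H^2SA\sqrt z\le H^2SA+\sqrt{H^2SAT}$. Substituting both into Theorem~\ref{thm:main}(b) completes the proof. \qed

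\end{document}
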